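\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Label}{\mathrm{Label}}
\newcommand{\Test}{\mathrm{Test}}

\title{Exact Linear Programming with Corrupted Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned predictions are known to accelerate matching and network flow algorithms. We prove a guarantee of this kind for arbitrary linear programs, and we allow part of the prediction to be adversarial. Suppose a predicted primal--dual solution is correct within a factor $2^\eta$ on all but $k$ of the $n$ variables. On the remaining variables, whose positions are unknown, both the magnitudes and the zero pattern may be wrong. For every $\delta\in(0,1]$, our deterministic algorithm uses
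\[
n^{\omega+o(1)}\bigl(k\eta\log L+k^{O(\log(2/\delta))}L^{\delta}\bigr)
\]
arithmetic operations, where $\omega\le 2.38$ and the nonzero entries of the solution and the prediction lie in $[2^{-L},2^L]$. It finds the exact optimal value, the optimal partition, and the optimal solution when that is unique. No condition number of the constraint matrix enters the bound. Thus, when $L$ is polynomial in $n$, exact linear programming takes $O(n^{\omega+\varepsilon})$ operations even with polynomially many corrupted predictions.
\end{abstract}

\section{Introduction}
Linear programming is the common language of much of combinatorial optimization. It contains minimum-cost flow, and it also covers flows with gains, several commodities, or side constraints. In applications one often solves many related programs, so a rough guess of the next solution is available.

Solving a linear program approximately is essentially as fast as multiplying two matrices~\cite{cls,brand}. The known bounds for solving it exactly are much larger. An approximate solver must be run until it separates the zero entries of the optimum from the nonzero ones, which can take order $n\log n$ bits of accuracy even for small integer coefficients. A strongly polynomial algorithm is now known~\cite{openai-lp}, but the improved bound of~\cite{lp50} still has exponent $50$.

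Algorithms with predictions offer a way around such worst-case costs. Chen, Yao and Yin~\cite{cyy} show that a predicted dual $\hat p$ lets $\varepsilon$-relaxation solve minimum-cost flow in $O(n^3\log\|\hat p-p^*\|_\infty)$ time, and they name general linear programs as a direction for future work. Two obstacles stand in the way. Their analysis sums errors along paths, which has no counterpart for a general matrix. Moreover, a single bad coordinate makes the infinity norm error as large as it is without any prediction. This leads to our question: \emph{can a prediction that is roughly right on most coordinates bring exact linear programming down to about the cost of matrix multiplication?}

We show that it can, for every constraint matrix and for polynomially many arbitrary errors.

\subsection{Our contributions}
\noindent\textbf{Time complexity}. Our main result, Theorem~\ref{thm:main}, is the bound stated in the abstract. Its linear dependence is on the error $\eta$ that remains after the $k$ worst coordinates are discarded. The discarded coordinates contribute only a factor $k^{O_\delta(1)}L^\delta$. For $L=n^{O(1)}$ this gives $O(n^{\omega+\varepsilon})$ operations with $k,\eta=n^{\Omega(1)}$ (Corollary~\ref{cor:poly}). By comparison, guessing the wrong coordinates takes $n^{O(k)}$ trials.

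\noindent\textbf{A dimension-free labeling theorem}. The main tool, Theorem~\ref{thm:label}, determines the zero pattern of all entries of an unknown solution that are within a factor $2^r$ of the largest entry. A direct computation needs about $r$ bits of accuracy. If at most $k$ entries are within a factor $2^{12r}$ of the largest, we need only $k^{O_\delta(1)}r^\delta$ low-accuracy solves. This number does not depend on $n$.

\noindent\textbf{Learning}. Predictions of the required quality can be learned from a number of samples that does not depend on $n$ (Theorem~\ref{thm:learn}).

\noindent\textbf{Limitations}. We do not remove the dependence on $L$, and a predicted basis alone does not suffice: we also use rough magnitudes. If the optimum is not unique, we obtain the optimal value and both optimal faces, but not necessarily a point in them. We count arithmetic operations, and the constant in the exponent of $k$ is very large.

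\subsection{Related work}
\noindent\textbf{Linear programming algorithms}. Finite termination of interior point methods depends on the range of \emph{all} nonzero entries of a solution~\cite{my}. The algorithms of~\cite{tardos,vy,dnv} depend instead on the size or the condition number of the matrix. Warm starts for interior point methods have been analyzed for perturbations that are small relative to condition measures of the data~\cite{yw}. For minimum-cost flow with polynomially bounded integer data, near-linear time is now possible without predictions~\cite{nearlinear}.

\noindent\textbf{Algorithms with predictions}. Provable warm starts are known for matching~\cite{dinitz}, maximum flow~\cite{davies}, minimum-cost flow~\cite{cyy}, and discrete convex minimization~\cite{so}. Our search decreases a maximum error step by step, as does the steepest descent method analyzed by Sakaue and Oki~\cite{so}. Learned starting bases for general linear programs have been studied experimentally~\cite{parker}. We know of no earlier guarantee for general linear programs that tolerates arbitrary outliers.

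\noindent\textbf{Recursive labeling}. Algorithm~\ref{alg:label} builds on OpenAI's quasipolynomial algorithms for mean-payoff games~\cite{openai-mpg,openai-smpg}, which are related to Parys's recursion for parity games~\cite{parys}. The masses, the two passes, the reweighting and the overrides are theirs. Their passes run until nothing moves, which can take order $n$ recursive calls. We stop after a constant number of calls and average the iterates, and this removes the dimension from the bound. The later polynomial-time fixed-point algorithm, as stated in~\cite{games}, has a query bound of degree above $34$ in the dimension, so that bound does not give our result.

\section{Preliminaries}
All logarithms are to base $2$ unless written $\ln$. Maxima, minima, exponentials and inequalities of vectors are coordinatewise.

\subsection{Linear programming}
\noindent\textbf{Problem formulation}. Let $A\in\R^{m\times n}$ with $m\le n$. We consider the pair
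\[
\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\ge0\},
\]
and assume both are feasible. Call nonnegative vectors $(x,s)$ \emph{strictly complementary} if exactly one of $x_i,s_i$ is positive for each $i$. Fix any strictly complementary optimal pair $(x^*,s^*)$; one always exists~\cite{gt}. The \emph{optimal partition} is given by $B=\{i:x_i^*>0\}$ and its complement. A feasible $x$ is optimal exactly when it vanishes outside $B$, and a feasible $s$ is optimal exactly when it vanishes on $B$.

\noindent\textbf{Predictions}. A prediction is a strictly complementary pair $(\hat x,\hat s)$, which need not be feasible. Index $i$ is \emph{accurate} if
\[
2^{-\eta}\hat x_i\le x_i^*\le2^\eta\hat x_i\quad\text{and}\quad 2^{-\eta}\hat s_i\le s_i^*\le2^\eta\hat s_i .
\]
Otherwise it is an \emph{outlier}. The prediction is \emph{$(k,\eta)$-accurate} if there are at most $k$ outliers. An index is \emph{wrong} if the prediction errs about which of $x_i^*,s_i^*$ is positive. Every wrong index is an outlier.

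\begin{assumption}\label{ass}
We are given integers $k,L\ge2$ and $1\le\eta\le L$. The prediction is $(k,\eta)$-accurate, and the nonzero entries of $x^*,s^*,\hat x,\hat s$ lie in $[2^{-L},2^L]$.
\end{assumption}

\noindent\textbf{Duality}. We use the homogeneous self-dual formulation~\cite{gt,ytm}. Choose $d$ with $Ad=b$, and consider the subspace of all $(x,x_0,s,s_0)\in\R^{2n+2}$ with
\[
x-x_0d\in\ker A,\qquad s-x_0c\in\operatorname{im}A^\top,\qquad c^\top x+d^\top s-x_0\,c^\top d+s_0=0 .
\]
It contains $(x^*,1,s^*,0)$. For any two of its elements, adding the equations $(x-x_0d)^\top(s'-x_0'c)=0$ and $(x'-x_0'd)^\top(s-x_0c)=0$ gives
\begin{equation}\label{eq:skew}
\sum_{i=0}^n(x_is_i'+x_i's_i)=0 .
\end{equation}
Set $(\hat x_0,\hat s_0)=(1,0)$, so that index $0$ is accurate.

For each $i\in\{0,\dots,n\}$, give the name $(i,-)$ to whichever of $x_i,s_i$ is predicted to be positive, and the name $(i,+)$ to the other. Divide coordinate $(i,-)$ by $\hat x_i+\hat s_i$, and multiply coordinate $(i,+)$ by the same number. This preserves~\eqref{eq:skew}. Call the resulting subspace $\cW\subseteq\R^D$, where $D=2n+2$.

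Let $\sigma_i=+1$ if $i$ is wrong and $\sigma_i=-1$ otherwise. The image of the optimal solution in $\cW$ has a value $2^{h_i}$ at $(i,\sigma_i)$ and the value $0$ at $(i,-\sigma_i)$. We have
\begin{equation}\label{eq:h}
|h_i|\le2L\ \text{ for all }i,\qquad \sigma_i=-1\text{ and }|h_i|\le\eta\ \text{ for accurate }i .
\end{equation}
Write this image as $2^u$, where $u$ has entries in $\R\cup\{-\infty\}$, and define $v_{(i,\pm)}=u_{(i,\mp)}$. By~\eqref{eq:skew},
\[
2^u\in\cW,\qquad 2^v\in\cW^\perp .
\]
The algorithm knows $\cW$, but not $u,v,h$ or $\sigma$. Finding the optimal partition is the same as finding $\sigma$.

\subsection{The approximate solver}
Let $\omega$ be an exponent for which matrix multiplication takes $n^{\omega+o(1)}$ operations and the following result holds. One can take $\omega\le2.38$.

\begin{fact}[van den Brand~\cite{brand}]\label{fact:solver}
Let $\{\xi\in\R^N:M\xi=g,\ \xi\ge0\}$ be nonempty and contained in the $\ell_1$ ball of radius $\Lambda$, where $M$ has independent rows. For $0<\tau\le1$, a vector $\xi\ge0$ with $\|M\xi-g\|_1\le\tau\bigl(\Lambda\sum_{ij}|M_{ij}|+\|g\|_1\bigr)$ can be computed deterministically with $N^{\omega+o(1)}\log(N/\tau)$ arithmetic operations.
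\end{fact}

We also use that kernels, orthogonal projections and solutions of linear systems can be computed with $n^{\omega+o(1)}$ operations.

\section{Predictions for Linear Programming}
\noindent\textbf{Notations}. A vector $z\in\R^D$ describes the rescaling of $\cW$ by $2^{-z}$ and of $\cW^\perp$ by $2^z$. Put
\[
f(z)=\max_j(u_j-z_j),\qquad g(z)=\max_j(v_j+z_j),
\]
and define the \emph{depths}
\[
\alpha_j(z)=f(z)-u_j+z_j,\qquad \beta_j(z)=g(z)-v_j-z_j .
\]
Let $U(z,r)=\{j:\alpha_j(z)\le r\}$ and $V(z,r)=\{j:\beta_j(z)\le r\}$. Each finite depth is a nonnegative convex function of $z$, and is $2$-Lipschitz in the infinity norm.

\subsection{Vanilla labeling}
One approximate solve gives the right signs to all coordinates of small depth. This is a two-sided version of the basic step of rescaling algorithms~\cite{chubanov,dvz}.

\begin{lemma}\label{lem:vanilla}
Given $z$ with $\|z\|_\infty=O(L)$ and $r\ge1$, we can compute signs $\pi\in\{+,-\}^D$ that are $+$ on $U(z,r)$ and $-$ on $V(z,r)$, using $n^{\omega+o(1)}r+O(n\log L)$ operations.
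\end{lemma}
\begin{proof}
Let $\bar z=\lfloor z\rfloor$, let $\cV$ be $\cW$ rescaled by $2^{-\bar z}$, and let $P$ be the orthogonal projection onto $\cV$. The scale factors cost $O(n\log L)$ operations, by binary search and repeated squaring. Put $\varepsilon=2^{-\lceil r\rceil}/(16D)$. We claim that the system
\begin{equation}\label{eq:aux}
1\le t\le D/\varepsilon,\qquad Pt\ge-\varepsilon,\qquad (I-P)t\ge-\varepsilon
\end{equation}
is feasible. The function $\sum_j\bigl(\varepsilon y_j-\ln(y_j+\varepsilon)\bigr)$ has compact sublevel sets, so it has a minimizer $y$ over $\{y\in\cV:y>-\varepsilon\}$. By stationarity, the vector with entries $y_j'=1/(y_j+\varepsilon)-\varepsilon$ lies in $\cV^\perp$. Let $t=y+y'$. Since $(y_j+\varepsilon)(y_j'+\varepsilon)=1$, we have $t_j\ge2-2\varepsilon\ge1$. Summing these products and using $y^\top y'=0$ gives $\varepsilon\sum_jt_j\le D$. This proves the claim.

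After shifting $t$ and adding slack variables, \eqref{eq:aux} has the form in Fact~\ref{fact:solver}, with $4D$ variables and all parameters polynomial in $D/\varepsilon$. We therefore obtain $t\ge1$ with $y:=Pt\ge-2\varepsilon$ and $y':=t-y\ge-2\varepsilon$. Set $\pi_j=+$ if $y_j\ge y_j'$, and $\pi_j=-$ otherwise.

Let $w=2^{u-\bar z}\in\cV$. If $\pi_j=-$, then $y_j'\ge1/2$, so
\[
0=w^\top y'\ge w_j/2-2\varepsilon D\|w\|_\infty .
\]
Hence $w_j\le2^{-r-2}\|w\|_\infty$. Every $j\in U(z,r)$ has $w_j\ge2^{-r-1}\|w\|_\infty$, and so gets the sign $+$. The same argument with $2^{v+\bar z}\in\cV^\perp$ and $y$ handles $V(z,r)$.
\end{proof}

\subsection{Dimension-free labeling}
The cost of Lemma~\ref{lem:vanilla} is linear in $r$, and we will need $r$ of order $L$. Algorithm~\ref{alg:label} uses the lemma only with $r=1$. It carries two positive \emph{mass} vectors $\mu,\nu$ whose product $\mu_j\nu_j$ is the same for all $j$. We write $\mu(S)=\sum_{j\in S}\mu_j$.

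The two passes either reveal the required signs directly, or find a point where most of the relevant mass has depth at most $r/2$. In the second case, one call with half the radius gets most of the relevant signs right. Those signs tell us how to increase the product of the masses safely.

\begin{algorithm}[ht]
\caption{$\Label(z,r,\mu,\nu)$.}\label{alg:label}
\textbf{Input}: A point $z\in\R^D$, a radius $r>0$, and masses $\mu,\nu$.\\
\textbf{Output}: A sign for each coordinate.
\begin{algorithmic}[1]
\STATE If $r\le1$, return the signs of Lemma~\ref{lem:vanilla} for $(z,1)$.
\STATE If $\mu_j\nu_j>1$, return $+$ where $\nu_j>1$ and $-$ elsewhere.
\STATE Let $\rho\leftarrow r/256$, $T\leftarrow768\cdot512$, and $p^0\leftarrow z$.
\FOR{$t=0,\dots,T-1$}
\STATE Let $S$ be the set labeled $+$ by $\Label(p^t,\rho,\frac{512}{511}\mu,\nu)$, and $p^{t+1}\leftarrow\min\{p^t+\rho\mathbf 1_S,\ z+3r\}$.
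\ENDFOR
\STATE Let $q^0\leftarrow\frac1T\sum_{t<T}p^t$.
\FOR{$t=0,\dots,T-1$}
\STATE Let $S$ be the set labeled $-$ by $\Label(q^t,\rho,\mu,\frac{512}{511}\nu)$, and $q^{t+1}\leftarrow\max\{q^t-\rho\mathbf 1_S,\ z-3r\}$.
\ENDFOR
\STATE Let $z'\leftarrow\frac1T\sum_{t<T}q^t$ and $\pi\leftarrow\Label(z',r/2,\mu,\nu)$.
\STATE Let $(\mu_j',\nu_j')\leftarrow(\frac23\mu_j,2\nu_j)$ if $\pi_j=+$, and $(\mu_j',\nu_j')\leftarrow(2\mu_j,\frac23\nu_j)$ otherwise.
\STATE Let $\pi'\leftarrow\Label(z,r,\mu',\nu')$.
\STATE For each $j$, return $+$ if $p_j^T>z_j+r$; otherwise $-$ if $q_j^T<z_j-r$; otherwise $\pi_j'$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:label}
Algorithm~\ref{alg:label} terminates, and its output satisfies both of the following.
\begin{itemize}
\item[(P)] If $\mu(U(z,12r))\le1$, the output is $+$ on $U(z,r)$.
\item[(D)] If $\nu(V(z,12r))\le1$, the output is $-$ on $V(z,r)$.
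\end{itemize}
If all masses equal $1/k$ with $k\ge2$, then for every $\delta\in(0,1]$ the total number of calls is at most $k^{O(\log(2/\delta))}(1+r)^\delta$.
\end{theorem}
\begin{proof}
\emph{Number of calls.} A call has one child that halves the radius and keeps the masses. Its other $2T+1$ children do not increase the radius, and multiply $\mu_j\nu_j$ by at least $512/511$. So the recursion terminates.

Start from masses $1/k$. A path in the recursion tree has at most $K=\lceil\log(1+r)\rceil$ steps of the first kind and $M=O(\log k)$ steps of the second. The tree therefore has at most
\[
(K+1)(M+1)(2T+1)^M\binom{K+M}{M}
\]
nodes. With $\xi=2^{\delta/2}-1=\Theta(\delta)$, the binomial theorem gives
\[
\binom{K+M}{M}\le(1+\xi)^{K+M}\xi^{-M}\le2^{\delta K/2}(2/\xi)^M .
\]
Together with $K+1=O(2^{\delta K/2}/\delta)$, this proves the bound.

We prove (P) and (D) by induction on the recursion tree.

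\emph{Base cases.} Line~1 is Lemma~\ref{lem:vanilla}. In line~2, under the hypothesis of (P), each $j\in U(z,r)$ has $\mu_j\le1$ and hence $\nu_j>1$. Under the hypothesis of (D), each $j\in V(z,r)$ has $\nu_j\le1$. Both get the required sign.

In a recursive call, each point $w$ among $p^t,q^t,z'$ satisfies $\|w-z\|_\infty\le3r$. Therefore
\begin{equation}\label{eq:incl}
U(w,6r)\subseteq Q:=U(z,12r),\qquad V(w,6r)\subseteq Q':=V(z,12r).
\end{equation}

\emph{Proof of (P).} Assume $\mu(Q)\le1$. By~\eqref{eq:incl}, the hypothesis of (P) holds for the calls in lines~9 and~11.

First consider the downward pass. Coordinates in $U(q^t,\rho)$ are not lowered, and the others are lowered by at most $\rho$. Thus $f(q^{t+1})\le f(q^t)$. Since also $q^{t+1}\le q^t$, we get
\begin{equation}\label{eq:keep}
\alpha_j(q^t)\le\alpha_j(q^0)\qquad\text{for all }j\in Q\text{ and all }t.
\end{equation}
Moreover $f(q^T)\le f(q^0)\le f(z)$, because $q^0\ge z$. For $j\in U(z,r)$ this gives $u_j-q_j^T\le f(z)\le u_j-z_j+r$, that is, $q_j^T\ge z_j-r$. So line~14 never overrides such a coordinate with $-$.

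Now consider the upward pass, along which $f(p^t)$ is nonincreasing. Call step $t$ \emph{light} if $\mu(U(p^t,12\rho))\le511/512$. In a light step, (P) applies to the child, so every coordinate in $U(p^t,\rho)$ rises by $\rho$ or ends at its ceiling. Hence
\[
f(p^{t+1})\le\max\{f(p^t)-\rho,\ f(z)-3r\}.
\]
If at least $768=3r/\rho$ steps are light, then $f(p^T)\le f(z)-3r$. Every $j\in U(z,r)$ then has $p_j^T\ge z_j+2r$ and receives $+$ in line~14, as required.

Suppose instead that fewer than $768=T/512$ steps are light. Consider the convex function
\[
\Psi(w)=\sum_{j\in Q}\mu_j\alpha_j(w).
\]
For $j\in Q$ we have $\alpha_j(p^t)\le\alpha_j(z)+3r\le15r$, so $\Psi(p^t)\le15r$ in every step. In a step that is not light, \eqref{eq:incl} shows that the coordinates of $Q$ with depth above $12\rho$ have mass less than $1/512$. Then $\Psi(p^t)\le12\rho+15r/512$. By~\eqref{eq:keep} and convexity,
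\[
\Psi(z')\le\Psi(q^0)\le\frac1T\sum_{t<T}\Psi(p^t)\le12\rho+\frac{30r}{512}=\frac{27r}{256}<\frac r8 .
\]
Markov's inequality gives $\mu(Q\setminus U(z',r/2))\le1/4$. Since $\pi$ is $+$ on $U(z',r/2)$, the part of $Q$ on which $\pi$ is $-$ has mass at most $1/4$. Therefore
\[
\mu'(Q)\le\tfrac23\mu(Q)+\tfrac43\cdot\tfrac14\le1 .
\]
So (P) applies in line~13, and $\pi'$ is $+$ on $U(z,r)$. This proves (P).

\emph{Proof of (D).} Assume $\nu(Q')\le1$. By~\eqref{eq:incl}, (D) applies to the calls in lines~5 and~11. Coordinates in $V(p^t,\rho)$ are not raised, so $g(p^t)\le g(z)$ for all $t$. It follows that $p_j^T\le z_j+r$ on $V(z,r)$, so line~14 never overrides these coordinates with $+$. By convexity, $g(q^0)\le g(z)$.

Along the downward pass $g(q^t)$ is nonincreasing. Call step $t$ light if $\nu(V(q^t,12\rho))\le511/512$. In such a step, (D) for the child gives $g(q^{t+1})\le\max\{g(q^t)-\rho,\ g(z)-3r\}$. If at least $768$ steps are light, then $q_j^T\le z_j-2r$ on $V(z,r)$, and line~14 returns $-$ there.

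Otherwise we use $\beta_j(q^t)\le\beta_j(z)+3r\le15r$ for $j\in Q'$. Averaging over the $q^t$ as above gives $\sum_{j\in Q'}\nu_j\beta_j(z')<r/8$. So $\pi$ is $+$ on a part of $Q'$ of mass at most $1/4$, and $\nu'(Q')\le1$. Then (D) applies in line~13, which completes the proof.
\end{proof}

We apply these results to pairs of coordinates. For $\zeta\in\R^{n+1}$, define the \emph{height} of index $i$ and the maximum height by
\[
e_i(\zeta)=h_i-\sigma_i\zeta_i,\qquad F(\zeta)=\max_ie_i(\zeta).
\]
Call $\pi\in\{\pm1\}^{n+1}$ \emph{$r$-correct at $\zeta$} if $\pi_i=\sigma_i$ whenever $e_i(\zeta)\ge F(\zeta)-r$.

\begin{lemma}\label{lem:signs}
For $\|\zeta\|_\infty=O(L)$ and $0<r=O(L)$, there are two procedures with the following guarantees.
\begin{itemize}
\item $\mathrm{Dense}(\zeta,r)$ returns an $r$-correct vector. It uses $n^{\omega+o(1)}(1+r)+O(n\log L)$ operations.
\item $\mathrm{Sparse}(\zeta,r)$ returns a sign vector, which is $r$-correct if at most $k$ indices have height at least $F(\zeta)-12r$. It always uses at most $n^{\omega+o(1)}k^{O(\log(2/\delta))}L^\delta$ operations.
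\end{itemize}
\end{lemma}
\begin{proof}
Set $z_{(i,\pm)}=\pm\zeta_i$. Then $f(z)=g(z)=F(\zeta)$ and
\[
\alpha_{(i,\sigma_i)}(z)=\beta_{(i,-\sigma_i)}(z)=F(\zeta)-e_i(\zeta),
\]
while all other depths are infinite. Apply Lemma~\ref{lem:vanilla}, or Theorem~\ref{thm:label} with masses $1/k$, and report the sign of $(i,+)$. If $e_i(\zeta)\ge F(\zeta)-r$, this coordinate lies in $U(z,r)$ when $\sigma_i=+1$ and in $V(z,r)$ when $\sigma_i=-1$. So the reported sign is right.

In Algorithm~\ref{alg:label}, a child whose center has moved has at most half the radius of its parent. Hence all centers lie within $6r$ of $z$, and each call costs $n^{\omega+o(1)}+O(n\log L)$ operations apart from its children. Using Theorem~\ref{thm:label} with $\delta/2$ absorbs the logarithm.
\end{proof}

\subsection{Finding the wrong predictions}
Labels alone do not identify a wrong index, because an index of low height may receive either sign. We use the predicted magnitudes to tell the two apart.

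Increasing $\zeta_i$ moves index $i$ against its prediction. This lowers its height if the index is wrong. If the index is accurate, it raises the height to a value we know within $\eta$. So an accurate index that keeps moving in this direction eventually comes near the top, where it must be labeled $-$. Algorithm~\ref{alg:test} looks for indices that survive this process. Its parameter $\theta$ is a guess for the largest $h_i$ among the wrong indices not yet found.

\begin{algorithm}[ht]
\caption{$\Test(R,\theta)$.}\label{alg:test}
\textbf{Input}: A set $R$ of known outliers and an integer $\theta\in[-2L,2L]$.\\
\textbf{Output}: A set of indices outside $R$.
\begin{algorithmic}[1]
\STATE Let $\lambda\leftarrow4L$. Let $\zeta_i\leftarrow0$ for $i\in R$, and $\zeta_i\leftarrow\theta/2-\lambda$ for $i\notin R$.
\WHILE{$\lambda>\eta$}
\STATE Let $\Delta\leftarrow\lambda/26$, $\ \zeta\leftarrow\zeta+\Delta\cdot\mathrm{Sparse}(\zeta,2\Delta)$, and $\lambda\leftarrow\lambda-\Delta$.
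\ENDWHILE
\STATE Let $\Delta\leftarrow\lambda+\eta$, $\ \zeta\leftarrow\zeta+\Delta\cdot\mathrm{Dense}(\zeta,2\Delta)$, and $\lambda\leftarrow\lambda-\Delta$.
\STATE Return $\{i\notin R:\zeta_i\ge\theta/2+\eta\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
Suppose $R$ contains only outliers. Let $h^*=\max\{h_i:i\notin R,\ i\text{ is wrong}\}$, with $h^*=-\infty$ if there is no such index.
\begin{itemize}
\item[(a)] If $h^*\ge\theta$, then $\Test(R,\theta)$ is nonempty.
\item[(b)] If $h^*<\theta+1$, then $\Test(R,\theta)$ contains only outliers.
\end{itemize}
\end{lemma}
\begin{proof}
Let $H=\max\{h^*,\theta\}-\theta/2$, so that $H\ge\theta/2\ge-L$. We maintain
\begin{equation}\label{eq:inv}
\zeta_i\le\theta/2-\lambda\quad\text{for }i\notin R,\qquad\qquad F(\zeta)\le H+\lambda .
\end{equation}
The first invariant is immediate. The second holds at the start: wrong indices outside $R$ have height at most $h^*-\theta/2+\lambda$, and all other indices have height at most $2L\le H+4L$.

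Consider a step of length $\Delta$. Every height changes by $\Delta$ in absolute value. If $F(\zeta)\le H+\lambda-2\Delta$, the invariant is therefore preserved whatever the signs are.

Otherwise, we claim that the signs are $2\Delta$-correct. This is always true in line~5. In line~3, an accurate index lies outside $R$, so by~\eqref{eq:h} and~\eqref{eq:inv} its height is at most $\eta+\theta/2-\lambda$. Its distance below $F(\zeta)$ thus exceeds
\[
(H+\lambda-2\Delta)-(\eta+\theta/2-\lambda)\ \ge\ 2\lambda-\eta-2\Delta\ >\ 24\Delta .
\]
So only outliers are within $24\Delta$ of the top, and Lemma~\ref{lem:signs} proves the claim. Now heights within $2\Delta$ of the top fall by $\Delta$, and the others rise by at most $\Delta$. Hence $F$ falls by $\Delta$, which preserves~\eqref{eq:inv}.

At the end $\lambda=-\eta$, so $F(\zeta)\le H-\eta$. For (a), let $i$ attain $h^*$. Then $h^*-\zeta_i\le h^*-\theta/2-\eta$, so $i$ is returned. For (b), we have $F(\zeta)<\theta/2+1-\eta\le\theta/2$. A returned accurate index would have height $h_i+\zeta_i\ge\theta/2$, which is impossible.
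\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, a deterministic algorithm computes the optimal partition and the exact optimal value. For every $\delta\in(0,1]$, it uses at most
\[
n^{\omega+o(1)}\bigl(k\eta\log L+k^{O(\log(2/\delta))}L^\delta\bigr)
\]
arithmetic operations and comparisons. It also returns the primal optimum if that is unique, and likewise the optimal dual slack.
\end{theorem}
\begin{proof}
Start with $R=\emptyset$, and repeat the following round while $\Test(R,-2L)$ is nonempty.

We run a binary search on integers $\theta_0<\theta_1$, maintaining that $\Test(R,\theta_0)$ is nonempty and $h^*<\theta_1$. Initially $\theta_0=-2L$ and $\theta_1=2L+1$. If the test at the midpoint is nonempty, the midpoint replaces $\theta_0$. Otherwise it replaces $\theta_1$, which is valid by Lemma~\ref{lem:test}(a). This does not require the test to be monotone in $\theta$. When $\theta_1=\theta_0+1$, Lemma~\ref{lem:test}(b) shows that $\Test(R,\theta_0)$ is a nonempty set of new outliers. We add it to $R$.

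After at most $k$ rounds, $\Test(R,-2L)$ is empty. By Lemma~\ref{lem:test}(a) and~\eqref{eq:h}, $R$ then contains every wrong index. If $R$ is empty, the predicted partition is optimal.

Otherwise, set $\zeta_i=0$ on $R$ and $\zeta_i=-60L$ elsewhere. Heights in $R$ lie in $[-2L,2L]$, and all other heights are at most $-58L$. So all of $R$ is within $4L$ of the top, and no other index is within $48L$. By Lemma~\ref{lem:signs}, $\mathrm{Sparse}(\zeta,4L)$ returns $\sigma_i$ for every $i\in R$. We now know $\sigma$, and hence $B$.

Solve $A_Bx_B=b$ and $A_B^\top y=c_B$, and set $x=0$ outside $B$. Both systems are consistent. Since $x^\top s^*=0$ and $Ax=Ax^*$, we have $c^\top x=c^\top x^*$. For small $\tau>0$, the vector $x^*+\tau(x-x^*)$ is feasible and optimal. So $x=x^*$ if the primal optimum is unique. The same argument applies to $c-A^\top y$ and $s^*$.

There are $O(k\log L)$ tests. Each makes $O(\log L)$ calls to $\mathrm{Sparse}$ and one call to $\mathrm{Dense}$ with radius at most $4\eta$. Lemma~\ref{lem:signs}, applied with $\delta/2$ to absorb logarithmic factors, gives the stated bound.
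\end{proof}

\begin{corollary}\label{cor:poly}
For all constants $C\ge1$ and $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following property. If $L\le n^C$ and $k,\eta\le n^\gamma$, the algorithm of Theorem~\ref{thm:main} uses $O(n^{\omega+\varepsilon})$ operations.
\end{corollary}
\begin{proof}
Take $\delta=\varepsilon/(3C)$, and then choose $\gamma$ so small that $k\eta$ and $k^{O(\log(2/\delta))}$ are at most $n^{\varepsilon/3}$.
\end{proof}

\begin{remark}\label{rem:robust}
When the primal and dual optima are unique, the output can be checked by testing feasibility and complementarity. Then $k$ and $\eta$ need not be known: we interleave the runs for $O(\log n\log L)$ geometrically spaced guesses and stop at the first verified answer. Interleaving also a strongly polynomial algorithm~\cite{openai-lp,lp50}, with half of the total time, makes the method robust. It then never exceeds the prediction-free bound by more than a constant factor.
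\end{remark}

\section{Applications}
\subsection{Flows with side constraints}
Consider a minimum-cost flow problem with any combination of gains, several commodities, and additional linear constraints. Let $n$ be the number of variables in standard form. Suppose that the data are integers with $n^{O(1)}$ bits and that the primal and dual optima are unique.

By Cramer's rule, the nonzero entries of the optimum lie in $[2^{-L},2^L]$ for a computable $L=n^{O(1)}$. Clipping the nonzero predicted values to this interval creates no new outliers. Corollary~\ref{cor:poly} therefore gives the exact optimum with $O(n^{\omega+\varepsilon})$ operations. It suffices to predict all but $n^\gamma$ of the flows, slacks and reduced costs within a factor $2^{n^\gamma}$.

\subsection{Learning fixed predictions}
If a few good predictions exist for a distribution of instances, the solutions of sampled instances can take their place.

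\begin{theorem}\label{thm:learn}
Let $\mathcal D$ be a distribution over linear programs with $n$ variables and unique primal and dual optima. Suppose there are $q$ predictions such that, with probability at least $1-\varepsilon$, one of them is $(k,\eta)$-accurate for an instance drawn from $\mathcal D$. For $\varepsilon,\xi\in(0,1)$, store the optimal pairs of $\lceil(q/\varepsilon)\ln(q/\xi)\rceil$ independent samples. With probability at least $1-\xi$ over the samples, the instances for which some stored pair is $(2k,2\eta)$-accurate have probability at least $1-2\varepsilon$.
\end{theorem}
\begin{proof}
Assign each instance that has a $(k,\eta)$-accurate prediction to the first such prediction. This defines at most $q$ classes. The classes of probability less than $\varepsilon/q$ have total probability at most $\varepsilon$. Each other class is missed by all samples with probability at most $\xi/q$.

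For two instances in the same class, all but $2k$ indices are accurate for both. On those indices the two solutions have the same zero pattern and agree within a factor $2^{2\eta}$. A union bound over the classes finishes the proof.
\end{proof}

As in Remark~\ref{rem:robust}, we can run the algorithm from all stored pairs at once and keep the first verified answer.

\section{Conclusion}
We showed that a rough prediction with polynomially many arbitrary errors is enough to solve a general linear program exactly at almost the cost of matrix multiplication. Two questions remain open. The first is whether the factor $k^{O(\log(2/\delta))}L^\delta$ can be replaced by a polynomial in $k$ alone. The second is whether the predicted magnitudes can be dropped, so that the running time depends only on the number of errors in a predicted basis.

\end{document}
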